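# The Price of Transparency in Inspection Games with Heterogeneous Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does an inspector lose by disclosing both its detection capabilities and its intelligence about the adversary? McCann and Dahan showed that nothing is lost in their zero-sum inspection game, where types are independent and the inspector therefore has no private intelligence. We allow arbitrarily correlated types and prove that secrecy multiplies the expected detected value by at most $e$. No smaller constant is valid. Moreover, a transparent inspector with three copies of each resource does at least as well as a secret one, whereas two copies may not suffice. These bounds need two assumptions. Detection payoffs must satisfy an increasing-differences condition, which includes the product form. The adversary must face either a publicly known polymatroid constraint or private capacities that rank the locations in a common order. The bounds follow from an exact characterization of the worst-case factor by a linear program involving only the adversary's constraints. For commonly ranked capacities on $n$ locations, the factor grows to $\Theta(\log n/\log\log n)$ for merely monotone detection payoffs, and to $n$ for arbitrary ones. In uncapacitated network interdiction with independent sensors that may share a checkpoint, it is within an additive one of the optimal oblivious routing ratio.

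**Key words:** Inspection games; correlated types; value of secrecy; polymatroids; oblivious routing

## 1. Introduction

### 1.1. Motivation

A customs agency keeps two kinds of secrets besides its daily schedule. The first is what it owns: how many teams it has and how well they detect contraband. The second is what it knows, such as an informant's report that a large shipment is due. Both are hard to keep, because purchases are audited and intelligence is shared with other agencies. A planner therefore needs to know how much of the agency's performance depends on them.

McCann and Dahan (2025) gave a surprising answer for the first kind of secret. In their game, an inspector assigns resources of different detection rates to capacitated locations, and an adversary hides items of different values there. They construct an equilibrium that does not depend on the detection rates, so concealing the rates is worthless.

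Their result assumes that the players' types are independent, which excludes the second kind of secret. Any private signal about the cargo correlates the types. Their conclusion then fails, even with two locations and one sensor (Example 1). They also assume that a sensor detects all contraband equally well, and they leave contraband-specific detection and overlapping coverage open. This leads to our question: *What is the most that an inspector can gain from secrecy, over all resources it might own and all intelligence it might hold?*

### 1.2. Contributions

We compare the value of the game with its value when the adversary is told the inspector's type and portfolio, but not the realized schedule. The worst-case ratio is the *price of transparency*.

– We determine this price exactly for every finite family of polymatroid supply constraints, when detection payoffs are *ordered* in the sense of (2) below. It equals the value of one linear program, and it is already approached with a single sensor and identical items (Theorem 1).

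– For ordered payoffs, we prove that the price is at most $e$ if the supply constraint is public, or if capacities are private but commonly ranked. The constant is best possible (Theorem 2). Under the same assumptions, tripling the inspection resources replaces secrecy entirely (Corollary 1).

– In the model of McCann and Dahan, it follows that their schedule and their knapsack formulation, applied to posterior beliefs, secure a $1/e$ fraction of the optimum under every joint prior (Corollary 2). Possessing intelligence can be worth a factor of about $\ln n$ (Proposition 3), much more than concealing it.

– For commonly ranked capacities, we determine how the price grows when the ordering condition is relaxed. It is $\Theta(\log n/\log\log n)$ for monotone payoffs and $n$ for arbitrary payoffs (Theorem 3).

– For uncapacitated network interdiction with independent sensors that may share a checkpoint, we show that the price lies in $[\beta,\beta+1)$, where $\beta$ is the optimal oblivious routing ratio. This result allows arbitrary contraband-specific detection rates (Theorem 4).

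### 1.3. Related Work

Hide-and-seek games with many identical resources were solved by Dziubiński and Roy (2018) and, with capacities and imperfect detection, by Bahamondes and Dahan (2024). The closest work is McCann and Dahan (2025). In our terms, they prove that the ratio is one for independent types, public capacities and product payoffs.

Other papers study other secrets. Guo et al. (2017) compare concealing the number of defensive resources with Stackelberg commitment. Xu et al. (2015) consider leaks of the realized deployment. Park and Park (2026) model the effect of obscurity on who searches for software vulnerabilities. We know of no earlier constant bound on the value of secrecy in these inspection games that holds for all joint priors.

Several of our tools are known. The minimax comparison of informed and uninformed players in Lemma 1 is in the spirit of Alon et al. (2012). Its last condition is the dual description of oblivious routing (Applegate and Cohen 2003, Azar et al. 2004). The harmonic weights in (7) and the pattern of the matching lower bound come from online load balancing on a hierarchy of servers, where Bar-Noy et al. (2001) found the optimal fractional ratio $e$. That problem corresponds to one sensor and nested sets of uncapacitated locations. We show that the constant survives hard capacities and polymatroid constraints, and that a guarantee against one sensor extends without loss to all ordered inspectors.

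## 2. Problem Description

Let $L=[n]=\{1,\dots,n\}$ be the set of locations. For $y\in\mathbb R^L$ and $S\subseteq L$, write $y(S)=\sum_{\ell\in S}y_\ell$. Let $H_n=\sum_{k=1}^n1/k$.

A *supply constraint* is a nondecreasing submodular function $f:2^L\to\mathbb Z_{\ge0}$ with $f(\emptyset)=0<f(L)$. It allows at most $f(S)$ items in the set $S$. Define
$$P(f)=\{y\ge0: y(S)\le f(S)\ \ \forall S\subseteq L\},\qquad Y(f,s)=\{y\in P(f):y(L)=s\}.$$
A capacity vector $c\in\mathbb Z_{\ge0}^L$ gives $f(S)=c(S)$. A capacitated supply network gives another example, in which $f(S)$ is the maximum flow from the source to $S$.

An adversary type $\theta_A$ has a supply constraint $f$ and $m\le f(L)$ items. It chooses a plan $\psi:[m]\to L$ whose load vector $(|\psi^{-1}(\ell)|)_{\ell\in L}$ lies in $P(f)$.

An inspector type $\theta_I$ has a nonempty finite menu of *portfolios*. Each portfolio is a list of $n$ inspection units, some possibly fictitious. The inspector chooses a portfolio $x$ and a permutation $\varphi$, placing unit $\varphi(\ell)$ at location $\ell$.

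A nonnegative *detection table* $a$, which may depend on $x$, $\theta_I$ and $\theta_A$, gives the expected value $a_{ij}$ seized when unit $i$ meets item $j$. The adversary pays the inspector
$$u(\varphi,\psi)=\sum_{j=1}^m a_{\varphi(\psi(j)),\,j}.\tag{1}$$
Set $a_{ij}=0$ if $i=n+1$ or $j=m+1$. The table is *ordered* if
$$\delta_{ij}:=a_{ij}-a_{i+1,j}-a_{i,j+1}+a_{i+1,j+1}\ge0\qquad\forall\, i\in[n],\ j\in[m].\tag{2}$$
This says that units are listed from best to worst, and that upgrading a unit gains at least as much on an earlier item as on a later one.

Product tables $a_{ij}=d_iv_j$ are ordered when the rates $d$ and values $v$ are listed in nonincreasing order. So are sums of such tables, which lets detection depend on the contraband. With product tables, overlapping coverage is also included. A unit is then a team of sensors with its combined rate, and each division of the sensors into teams is a portfolio.

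The type sets are finite, and types are drawn from an **arbitrary joint prior** $\pi$. In the *secret game*, each player sees only its own type. In the *public game*, the adversary also learns $\theta_I$ and $x$ before placing its cargo. Extending $u$ to mixed strategies, the values are
$$V_{\rm sec}=\min_{\sigma_A}\sum_{\theta_I}\max_{x,\varphi}\sum_{\theta_A}\pi(\theta_I,\theta_A)\,u\big(\varphi,\sigma_A(\cdot\mid\theta_A)\big),$$
$$V_{\rm pub}=\sum_{\theta_I}\max_{x,\sigma}\sum_{\theta_A}\pi(\theta_I,\theta_A)\min_\psi u(\sigma,\psi),$$
where $\sigma$ ranges over distributions of permutations. Clearly $V_{\rm pub}\le V_{\rm sec}$.

For a finite nonempty family $\mathcal F$ of supply constraints, the *price of transparency* $\rho(\mathcal F)$ is the least $\gamma$ such that $V_{\rm sec}\le\gamma V_{\rm pub}$ in every game with ordered tables and constraints in $\mathcal F$.

We also consider giving the inspector $r$ copies of each unit and keeping the first $n$. Unit $i$ then has row $\lceil i/r\rceil$ of the table. Let $u^r$ and $V^r_{\rm pub}$ be the resulting payoff and public value.

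EXAMPLE 1. Take capacities $(2,1)$, one perfect sensor and items of value one. A *heavy* adversary has three items and a *light* one has a single item. The inspector's signal is *quiet* or *alert*. The pairs (quiet, light), (alert, light) and (alert, heavy) each have probability $1/3$.

If the light type uses location 1 with probability $q$, the inspector obtains $\frac13\max\{q,1-q\}+\frac13(2+q)$. Thus $V_{\rm sec}=1$. In the public game, the light type takes $q=1/2$ after a quiet signal and $q=0$ after an alert, giving $V_{\rm pub}=5/6$.

Now allow many signals $i$, the heavy type $0$, and many light types $j$. The same calculation gives
$$V_{\rm sec}=\text{constant}+\frac12\min_{-1\le t_j\le1}\sum_i\Big|\pi(i,0)+\sum_j\pi(i,j)t_j\Big|.$$
So two locations already encode box-constrained $\ell_1$ regression with an arbitrary nonnegative matrix. △

## 3. Characterization of the Price of Transparency

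### 3.1. Preliminary Analysis

We begin with one sensor. Let $(Y_\tau)_{\tau\in T}$ be a finite family of nonempty polytopes in $\mathbb R^L_{\ge0}$. In an *elementary game*, adversary type $\tau$ chooses $y^\tau\in Y_\tau$, the inspector chooses one location $\ell$, and the payoff is $y^\tau_\ell$. The inspector's types and the joint prior are arbitrary. For $\mu\in\mathbb R^T_{\ge0}$, $y=(y^\tau)_\tau$ and $g\in\mathbb R^L_{\ge0}$, define
$$C(\mu,y)=\max_\ell\sum_\tau\mu_\tau y^\tau_\ell,\qquad C^*(\mu)=\min_yC(\mu,y),\qquad b_\tau(g)=\min_{y'\in Y_\tau}g\cdot y'.$$

LEMMA 1. *For $\gamma>0$, the following are equivalent.*

*(a) Every elementary game on $(Y_\tau)$ satisfies $V_{\rm sec}\le\gamma V_{\rm pub}$.*

*(b) There is $y\in\prod_\tau Y_\tau$ with $C(\mu,y)\le\gamma C^*(\mu)$ for all $\mu\ge0$.*

*(c) There are $y\in\prod_\tau Y_\tau$ and probability vectors $p^\ell$ on $L$ with $y^\tau_\ell\le\gamma\, b_\tau(p^\ell)$ for all $\tau$ and $\ell$.*

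Condition (c) replaces a secret inspection of $\ell$ by an announced lottery $p^\ell$. Against every adversary type, the lottery catches at least a $1/\gamma$ fraction as much.

For a supply constraint $f$, write $b_f(g,s)=\min\{g\cdot y:y\in Y(f,s)\}$. A nonnegative $n\times n$ matrix $G$ with rows $g^1,\dots,g^n$ is a *cover* of $\mathcal F$ if
$$\forall f\in\mathcal F,\ \forall s\in[f(L)],\ \exists\, y\in Y(f,s):\qquad y_\ell\le b_f(g^\ell,s)\quad\forall\ell\in L.\tag{3}$$
Its *weight* is $\max_\ell g^\ell(L)$. Let $\alpha(\mathcal F)$ be the minimum weight of a cover. This is the value of a linear program, since $b_f(\cdot,s)$ is a minimum of finitely many linear functions. The all-ones matrix is feasible.

### 3.2. From One Sensor to Heterogeneous Resources

A cover refers to one sensor and identical items. We use it to construct strategies for the full game. Write $g^S=\sum_{\ell\in S}g^\ell$, and take minima of vectors coordinatewise.

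**Algorithm 1: Adversary's Strategy** (input: a cover $G$, a constraint $f\in\mathcal F$, and $m\le f(L)$)

1. Set $y^0=0$.
2. For $s=1,\dots,m$, choose $y^s\in Y(f,s)$ with $y^{s-1}_\ell\le y^s_\ell\le b_f(g^\ell,s)$ for all $\ell$.
3. Return a distribution $\sigma^{f,m}$ over feasible plans with $\mathbb P(\psi(j)=\ell)=y^j_\ell-y^{j-1}_\ell$.

PROPOSITION 1. *Algorithm 1 is well defined. For all $S\subseteq L$ and $s\in[m]$,*
$$y^s(S)\le b_f\big(\min\{1,g^S\},s\big).\tag{4}$$

The truncation at one is what makes (4) useful. Lotteries for different units may demand the same location, although it can hold only one unit. Inequality (4) shows that the excess demand can be discarded.

**Algorithm 2: Inspector's Strategy** (input: a nonnegative matrix $G$ of weight at most $\alpha$, an integer $r\ge1$, and a permutation $\varphi$)

1. Set $\kappa=\min\{1,r/\alpha\}$.
2. For $k\in[n]$, set $S_k=\{\ell:\varphi(\ell)\le k\}$ and $z^k=\kappa\min\{1,g^{S_k}\}$.
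3. Return the distribution $\sigma^\varphi$ of a random permutation $\Phi$ with $\mathbb P(\Phi(\ell)\le rk)\ge z^k_\ell$ for all $k$ and $\ell$.

PROPOSITION 2. *Algorithm 2 is well defined. If $G$ is a cover of $\mathcal F$, then for every $f\in\mathcal F$, every $m\le f(L)$, every ordered table and every feasible plan $\psi$,*
$$u^r(\sigma^\varphi,\psi)\ge\kappa\,u(\varphi,\sigma^{f,m}).\tag{5}$$

Neither algorithm uses the prior or the entries of the table. Inequality (5) holds for each pair of types separately, so correlation between types causes no difficulty.

THEOREM 1. *For every finite nonempty family $\mathcal F$ of supply constraints,*
$$\rho(\mathcal F)=\alpha(\mathcal F).$$
*The price is unchanged if only games with one perfect sensor and items of value one are considered. Moreover, every game with ordered tables and constraints in $\mathcal F$ satisfies*
$$V^r_{\rm pub}\ge\min\{1,r/\alpha(\mathcal F)\}\,V_{\rm sec}\qquad\text{for all integers } r\ge1.$$

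Thus, for ordered tables, heterogeneous resources and secret portfolio choices add nothing to the worst-case value of secrecy.

### 3.3. The Sharp Constant

Call $\mathcal F$ *regular* if it consists of either

- a single, arbitrary supply constraint, or
- capacity vectors that all satisfy $c_1\ge\dots\ge c_n$.

For a nonincreasing $c\in\mathbb R^L_{\ge0}$ and $0<s\le c(L)$, let $w(c,s)$ be the load vector obtained by filling locations $n,n-1,\dots$ to capacity until the total load is $s$.

LEMMA 2. *Suppose that $G$ has nonnegative, nonincreasing rows and that, for all such $c$ and $s$,*
$$\sum_{\ell\in L}\min\{c_\ell,\ g^\ell\cdot w(c,s)\}\ge s.\tag{6}$$
*Then every regular family has a cover with the same weight as $G$. If all rows of $G$ are equal, the cover can be chosen with equal rows.*

It remains to find a matrix of small weight satisfying (6). Below, $|\cdot|$ denotes length.

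LEMMA 3. *The matrix*
$$g^\ell_k=\int_{\ell-1}^{\ell}\frac{\big|[k-1,k]\cap[0,et]\big|}{t}\,dt\tag{7}$$
*has nonincreasing rows, has weight at most $e$, and satisfies (6).*

Roughly, (7) replaces a secret inspection of the $\ell$-th largest location by an announced uniform lottery over the $e\ell$ largest.

THEOREM 2. *Every regular family satisfies $\rho(\mathcal F)\le e$. That is, for ordered tables and every joint prior,*
$$V_{\rm pub}\le V_{\rm sec}\le e\,V_{\rm pub}.$$
*The constant is best possible. For the single capacity vector $c_\ell=(n+1)^{n-\ell}$, the price is at least*
$$\Big(1-\frac1n\Big)\frac{eH_n}{e+H_n},$$
*which tends to $e$ as $n\to\infty$.*

COROLLARY 1. *For ordered tables and a regular family, $V^3_{\rm pub}\ge V_{\rm sec}$. Some such games have $V^2_{\rm pub}<V_{\rm sec}$.*

Some restriction on private capacities is necessary, as the next example shows.

EXAMPLE 2. Let $n\ge2$. The adversary has one item of value one and access to a uniformly random pair of locations. The inspector has one perfect sensor and learns a uniformly random member of the pair. Inspecting that member gives $V_{\rm sec}\ge1/2$. If the signal is public, the adversary uses the named location with probability $1/n$. All locations are then equally likely given the signal, so $V_{\rm pub}=1/n$. △

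## 4. Deployment, Acquisition and Intelligence

Consider the model of McCann and Dahan (2025), with one public capacity vector and tables $d^{\theta_I}_iv^{\theta_A}_j$, but allow any joint prior. Run their Algorithm 1 on the posterior $\pi(\cdot\mid\theta_I)$. Let $\xi_\ell(\theta_I)$ be the target damage value that it assigns to the zone containing $\ell$.

By their Lemma 1, these numbers are nonincreasing in $\ell$. By their Theorem 1, the public game given $\theta_I$ has value $\sum_\ell d^{\theta_I}_\ell\xi_\ell(\theta_I)$, and their Algorithm 3 produces an optimal schedule for it.

COROLLARY 2. *In this model, the following hold.*

*(i) Using that schedule for each posterior guarantees at least $V_{\rm sec}/e$, whether or not the adversary learns $\theta_I$.*

*(ii) Suppose a portfolio with rates $d_1\ge\dots\ge d_n$ must be bought under a budget before the signal arrives. An affordable portfolio maximizing $\sum_\ell d_\ell\,\mathbb E[\xi_\ell(\theta_I)]$ has public value at least $1/e$ times the secret value of every affordable portfolio.*

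The problem in (ii) is their multiple-choice knapsack problem with averaged weights. We next ask what is lost if the inspector ignores its intelligence altogether.

PROPOSITION 3. *Suppose that tables are ordered, $\mathcal F$ is regular, and each inspector type has one portfolio. Then one distribution over permutations, used by all inspector types, guarantees $V_{\rm sec}/H_n$. For each $n$, the factor $H_n$ is best possible.*

Under these assumptions, acquiring intelligence can be worth a factor that grows without bound, while concealing it is worth at most $e$.

## 5. General Detection Tables and Networks

### 5.1. General Detection Tables

Call a table *monotone* if $a_{ij}$ is nonincreasing in both $i$ and $j$. Every ordered table is monotone. An example that need not be ordered arises when items have equal values and a sensor detects exactly those whose signature exceeds its threshold.

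THEOREM 3. *Consider games on $n$ locations in which every supply constraint is a nonincreasing capacity vector. The least factor $\gamma$ for which $V_{\rm sec}\le\gamma V_{\rm pub}$ always holds is*

*(i) $\Theta(\log n/\log\log n)$ for monotone tables;*

*(ii) exactly $n$ for arbitrary nonnegative tables.*

*Both lower bounds hold with a single adversary type.*

In these lower bounds the inspector has no private intelligence. Concealing *which* contraband its sensors can see may therefore be very valuable.

### 5.2. Network Interdiction

We now let items travel along routes, as in Washburn and Wood (1995). Here $L$ is a set of checkpoints. Each itinerary $\tau$ in a finite set $T$ has a nonempty family of routes, each a nonempty subset of $L$.

An adversary type has finitely many items, with itineraries $\tau_j$ and values $v_j\ge0$. It chooses a route for each item, without capacity constraints. A portfolio is a finite set of sensors, and several sensors may share a checkpoint. Sensor $i$ detects a passing item $j$ with an arbitrary probability $d_{ij}$, independently of the other sensors. The payoff is the expected value of the items detected at least once. The secret and public games are defined as before.

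Let $Y_\tau$ be the convex hull of the incidence vectors of the routes for $\tau$. Let $\beta$ be the least $\gamma$ satisfying Lemma 1(b). By definition, $\beta$ is the optimal competitive ratio of oblivious routing for maximum load.

THEOREM 4. *For a fixed route system, let $\rho$ be the least factor with $V_{\rm sec}\le\rho V_{\rm pub}$ in all these games. Then*
$$\beta\le\rho\le\frac1{1-e^{-1/\beta}}<\beta+1.$$

For example, let the checkpoints be the edges of a connected undirected graph on $N$ vertices, and let the itineraries be all origin–destination pairs. Then $\beta=O(\log N)$ (Räcke 2008), and $\beta=\Omega(\log N)$ on square grids (Maggs et al. 1997, Bartal and Leonardi 1999). The worst-case price of transparency on such networks is therefore $\Theta(\log N)$.

## 6. Conclusion

For ordered detection and regular supply constraints, an inspector can disclose its resources and all its intelligence and retain a $1/e$ fraction of its payoff. Tripling its resources recovers the whole payoff. Secrecy can be worth much more when it concerns which contraband the sensors recognize, or which locations and routes the adversary can use.

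Our results concern one-shot zero-sum games in which the cargo is fixed before disclosure. They do not cover an adversary who postpones a shipment, or an inspector who learns from earlier seizures. Also, our examples approaching $e$ use many locations of very unequal capacity. For a particular system, Theorem 1 gives the exact worst-case factor, which may be smaller.

## Proofs of Statements

We use four standard facts about a supply constraint $f$. The first three are from Edmonds (1970), and the fourth is from Fujishige (1980).

**(F1)** For any $\bar y\ge0$, all maximal vectors of $\{y\in P(f):y\le\bar y\}$ have the same coordinate sum.

**(F2)** Order the locations as $\ell_1,\dots,\ell_n$ so that $g$ is nondecreasing. Form a list $\lambda_1,\dots,\lambda_{f(L)}$ by writing each $\ell_t$ in turn $f(\{\ell_1,\dots,\ell_t\})-f(\{\ell_1,\dots,\ell_{t-1}\})$ times. Then $b_f(g,s)=\sum_{j\le s}g_{\lambda_j}$. This is the greedy algorithm for the polymatroid $\min\{f,s\}$.

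**(F3)** Let $q\in\mathbb R_{\ge0}^{[m]\times L}$ have row sums one and a vector of column sums in $P(f)$. Then some distribution over feasible plans has $\mathbb P(\psi(j)=\ell)=q_{j\ell}$. Indeed, these matrices form a face of the intersection of two integer polymatroids on $[m]\times L$, and that intersection is integral.

**(F4)** If $c$ is the point of minimum Euclidean norm in $Y(f,f(L))$, then $c(S)=f(S)$ for every set of the form $S=\{\ell:c_\ell\le\eta\}$.

For $g\ge0$, the function $b_f(g,s)$ is nondecreasing in $s$. It is also nondecreasing, positively homogeneous and superadditive in $g$.

**Proof of Lemma 1.** In an elementary game,
$$V_{\rm sec}=\min_y\sum_{\theta_I}C(\pi(\theta_I,\cdot),y),\qquad V_{\rm pub}=\sum_{\theta_I}C^*(\pi(\theta_I,\cdot)).$$
The minimax theorem gives $C^*(\mu)=\max_p\sum_\tau\mu_\tau b_\tau(p)$, where $p$ ranges over probability vectors on $L$. Hence (c) implies (b), and (b) implies (a).

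Assume (a), and take probability vectors $\mu^1,\dots,\mu^N$ on $T$. For each probability vector $q$ on $[N]$, the prior $\pi(i,\tau)=q_i\mu^i_\tau$ gives
$$\min_y\sum_iq_i\big(C(\mu^i,y)-\gamma C^*(\mu^i)\big)\le0.$$
The sum is continuous, convex in $y$ and linear in $q$. By the minimax theorem, one $y$ satisfies $C(\mu^i,y)\le\gamma C^*(\mu^i)$ for all $i$. The compact sets $\{y:C(\mu,y)\le\gamma C^*(\mu)\}$ thus have the finite intersection property. Together with homogeneity in $\mu$, this proves (b).

Assume (b), and fix $\ell$. Consider
$$\sum_\tau\mu_\tau\big(\gamma b_\tau(p)-y^\tau_\ell\big)$$
for probability vectors $\mu$ and $p$. It is continuous, linear in $\mu$ and concave in $p$. By (b), its maximum over $p$ is nonnegative for each $\mu$. The minimax theorem gives a vector $p^\ell$ for which it is nonnegative for all $\mu$. This is (c). □

**Proof of Proposition 1.** Suppose $y^{s-1}$ has been constructed, and let
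$$Q=\{y\in P(f):y_\ell\le b_f(g^\ell,s)\ \ \forall\ell\}.$$
Monotonicity in $s$ gives $y^{s-1}\in Q$. By (3), $Q$ contains a vector of sum $s$. By (F1), any maximal vector of $Q$ above $y^{s-1}$ has sum at least $s$. The segment from $y^{s-1}$ to that vector contains a valid $y^s$. Step 3 is possible by (F3), since the column sums are $y^m$.

To prove (4), take the list in (F2) for $g^S$. The same list is valid for $\min\{1,g^S\}$. Let $t$ be the number of indices $j\le s$ with $g^S_{\lambda_j}\le1$. These are the first $t$ indices, so
$$b_f(\min\{1,g^S\},s)=b_f(g^S,t)+s-t.$$
The vector $y^s-y^t$ is nonnegative and has sum $s-t$. Therefore
$$y^s(S)\le y^t(S)+s-t\le\sum_{\ell\in S}b_f(g^\ell,t)+s-t\le b_f(g^S,t)+s-t.\qquad\square$$

**Proof of Proposition 2.** With $z^0=0$, we have
$$z^0\le z^1\le\dots\le z^n\le1,\qquad z^k(L)\le\kappa\alpha k\le rk.$$
Starting at zero, lay consecutive intervals $J_{k\ell}$ of lengths $z^k_\ell-z^{k-1}_\ell$ on the real line, in nondecreasing order of $k$. They all lie in $[0,n]$, and those with first index at most $k$ lie in $[0,rk]$.

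Let $X_{i\ell}$ be the length of $[i-1,i]\cap\bigcup_kJ_{k\ell}$. The $n\times n$ matrix $X$ has row and column sums at most one, and $\sum_{i\le rk}X_{i\ell}\ge z^k_\ell$. Increase its entries until it is doubly stochastic. The Birkhoff–von Neumann theorem then provides $\Phi$.

By (2), $a_{ij}=\sum_{k\ge i}\sum_{s\ge j}\delta_{ks}$ with $\delta\ge0$. Under $\sigma^{f,m}$, the first $s$ items have expected load vector $y^s$. Hence
$$u(\varphi,\sigma^{f,m})=\sum_{k,s}\delta_{ks}\,y^s(S_k).$$
Under any feasible $\psi$, the load vector of the first $s$ items lies in $Y(f,s)$. Consequently,
$$u^r(\sigma^\varphi,\psi)=\sum_{k,s}\delta_{ks}\sum_{j\le s}\mathbb P\big(\Phi(\psi(j))\le rk\big)\ge\sum_{k,s}\delta_{ks}\,b_f(z^k,s)\ge\kappa\sum_{k,s}\delta_{ks}\,y^s(S_k),$$
where the last step is (4). □

**Proof of Theorem 1.** Apply Lemma 1 to the polytopes $Y(f,s)$, for $f\in\mathcal F$ and $s\in[f(L)]$. By (F3) with $q_{j\ell}=y_\ell/s$, every $y\in Y(f,s)$ is the expected load vector of a mixed strategy. These elementary games are therefore instances of our model, with one perfect sensor and items of value one.

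Condition (c) holds exactly when there is a cover of weight at most $\gamma$. In one direction, take $g^\ell=\gamma p^\ell$. In the other, increase each row until its sum is $\gamma$ and normalize it. Thus the least valid factor for elementary games is $\alpha(\mathcal F)$. It follows that $\rho(\mathcal F)\ge\alpha(\mathcal F)$. Also $\alpha(\mathcal F)\ge1$, because $V_{\rm sec}\ge V_{\rm pub}>0$ in these games.

Now take any game with ordered tables, and a cover of minimum weight. Let each adversary type use Algorithm 1. For each $\theta_I$, choose a best response $(x,\varphi)$. The expected payoff of these responses is at least $V_{\rm sec}$.

In the public game with $r$ copies, let that type announce $x$ and use $\sigma^\varphi$. Multiplying (5) by $\pi(\theta_I,\theta_A)$ and summing gives $V^r_{\rm pub}\ge\kappa V_{\rm sec}$. The case $r=1$ yields $\rho(\mathcal F)\le\alpha(\mathcal F)$. □

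**Proof of Lemma 2.** Write $w=w(c,s)$. By (6), there is a vector $y$ with
$$y(L)=s,\qquad 0\le y_\ell\le\min\{c_\ell,\ g^\ell\cdot w\}\quad\forall\ell.\tag{8}$$
If $f$ is given by a nonincreasing capacity vector $c$, then $b_f(g^\ell,s)=g^\ell\cdot w$ by (F2). So $G$ covers every family of such vectors.

Next let $\mathcal F=\{f\}$, and take $c$ from (F4). Relabel the locations so that $c$ is nonincreasing, and group them into classes on which $c$ is constant. Obtain $\bar g^\ell$ by averaging the coordinates of $g^\ell$ within each class. This preserves row sums, monotonicity and equality of rows.

The vector $\bar g^\ell$ is a nonnegative combination of indicators of sets $U=[k]$, where $k$ ends a class. For such a set, (F4) gives $f(L\setminus U)=c(L\setminus U)$. Every $y'\in Y(f,s)$ therefore satisfies
$$y'(U)\ge\max\{0,\ s-c(L\setminus U)\}=w(U).$$
Hence $b_f(\bar g^\ell,s)\ge\bar g^\ell\cdot w$.

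Within each class, $w$ is nondecreasing and $g^\ell$ is nonincreasing. Chebyshev's sum inequality gives $\bar g^\ell\cdot w\ge g^\ell\cdot w$. Finally, the vector in (8) lies in $P(f)$, because $0\le y\le c$. So the rows $\bar g^\ell$ form a cover. □

**Proof of Lemma 3.** The integrand in (7) is nonincreasing in $k$, and its sum over $k$ is at most $e$. This proves the first two claims.

For (6), we first show that, for $1\le K\le N\le n$,
$$\sum_{\ell=1}^N\min\big\{1,\ g^\ell(\{K,\dots,N\})\big\}\ge N-K+1.\tag{9}$$
Put $q=(N-K+1)/N$ and
$$\omega(t)=\frac{\big|[1-q,1]\cap[0,et]\big|}{t}.$$
Moving the minimum inside each integral and rescaling by $N$ shows that the left side of (9) is at least $N\int_0^1\min\{1,\omega(t)\}\,dt$. It suffices to prove that this integral is at least $q$. Note that $\omega(t)=q/t$ for $t\ge1/e$.

*Case 1: $q\le1/e$.* On $[1/e,1]$ we have $\omega\le1$, and $\int_{1/e}^1(q/t)\,dt=q$.

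*Case 2: $q>1/e$.* Put $t_0=(1-q)/(e-1)$, so that $t_0<1/e$. For $t_0<t\le1/e$, we have $\omega(t)=(et-1+q)/t\ge1$. Also $\omega\ge1$ on $[1/e,q]$. The integral is therefore at least
$$q-\frac{1-q}{e-1}+q\ln\frac1q.$$
The function $q\ln(1/q)-(1-q)/(e-1)$ is concave and vanishes at $q=1/e$ and $q=1$. It is thus nonnegative between them. This proves (9).

Now fix $c$ and $w=w(c,s)$. For $\eta>0$, the set $\{\ell:c_\ell\ge\eta\}$ is an initial segment $[N_\eta]$. The set $I_\eta=\{\ell:w_\ell\ge\eta\}$ is either empty or an interval ending at $N_\eta$. Moreover,
$$c_\ell=\int_0^\infty\mathbb 1_{\{\ell\le N_\eta\}}\,d\eta,\qquad g^\ell\cdot w=\int_0^\infty g^\ell(I_\eta)\,d\eta.$$
By (9),
$$\sum_\ell\min\{c_\ell,g^\ell\cdot w\}\ge\int_0^\infty\sum_{\ell\le N_\eta}\min\{1,g^\ell(I_\eta)\}\,d\eta\ge\int_0^\infty\#I_\eta\,d\eta=s.\qquad\square$$

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and Lemmas 2 and 3.

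For the lower bound, let $G$ be a cover of weight $\alpha$ for $c_\ell=(n+1)^{n-\ell}$. Put $t_{\ell k}=\min_{i\le k}g^\ell_i$ and $t_{\ell,n+1}=0$. A cargo of $c_k$ items fits into any one of the first $k$ locations, so $b_f(g^\ell,c_k)\le c_kt_{\ell k}$. The locations after $k$ have total capacity less than $c_k/n$. Condition (3) with $s=c_k$ thus gives
$$\sum_{\ell\le k}t_{\ell k}\ge1-\frac1n.$$
Divide by $k$, sum over $k$, and sum by parts:
$$\Big(1-\frac1n\Big)H_n\le\sum_{\ell=1}^n\sum_{N=\ell}^n(t_{\ell N}-t_{\ell,N+1})(H_N-H_{\ell-1}).$$
The differences $t_{\ell N}-t_{\ell,N+1}$ are nonnegative, and
$$\sum_{N=1}^nN(t_{\ell N}-t_{\ell,N+1})=\sum_kt_{\ell k}\le\alpha.$$
For $\ell=1$, use $H_N\le N$. For $\ell\ge2$, use
$$H_N-H_{\ell-1}\le\ln\frac N{\ell-1}\le\frac N{e(\ell-1)}.$$
We obtain $(1-1/n)H_n\le\alpha(1+H_n/e)$. Theorem 1 completes the proof. □

**Proof of Corollary 1.** The first claim follows from Theorem 1, since $\alpha(\mathcal F)\le e<3$. By Theorems 1 and 2, some game with one capacity vector and one perfect sensor has $V_{\rm sec}>2V_{\rm pub}$. Against the adversary's optimal strategy in that public game, each of two sensors collects at most $V_{\rm pub}$. Hence $V^2_{\rm pub}\le2V_{\rm pub}<V_{\rm sec}$. □

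**Proof of Corollary 2.** The schedules in (i) guarantee $V_{\rm pub}$ even against an informed adversary, and $V_{\rm pub}\ge V_{\rm sec}/e$. In (ii), the objective is the portfolio's public value. Apply Theorem 2 to each affordable portfolio. □

**Proof of Proposition 3.** Let every row of $G$ be $g=(1,1/2,\dots,1/n)$. Given $c$ and $s$, choose $\eta\in(0,c_1]$ with $\sum_\ell\min\{c_\ell,\eta\}=s$, and let $N=\#\{\ell:c_\ell\ge\eta\}$. The vector $w(c,s)$ puts load $N\eta$ on $[N]$. Thus $g\cdot w(c,s)\ge\eta$, and (6) holds.

By Lemma 2, there is a cover of weight $H_n$ with equal rows. The vectors $z^k$ in Algorithm 2 then do not depend on $\varphi$, so all types can use the same output. The proof of Theorem 1 shows that this output guarantees $V_{\rm sec}/H_n$.

For tightness, take $c_\ell=(R+1)^{n-\ell}$ for a large integer $R$. The adversary's type $k$ is uniform on $[n]$, and it has $c_k$ items of value $1/c_k$. The inspector has one perfect sensor and observes $k$.

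At least a $1-1/R$ fraction of the cargo lies in $[k]$. Inspecting a uniform location of $[k]$ gives $V_{\rm sec}\ge(1-1/R)H_n/n$. On the other hand, if type $k$ puts everything at location $k$, any schedule that ignores $k$ obtains $1/n$. Let $R\to\infty$. □

**Proof of Theorem 3.**

*Upper bound in (i).* For an adversary type with capacities $c$, let $K_1\ge\dots\ge K_m$ be the locations of the items when they are inserted in turn, filling locations $n,n-1,\dots$.

Construct a fractional plan $q$ by pouring one unit of fluid for each item, in order. While item $j$ is poured, the locations $\ell\ge K_j/2$ are *open*. The fluid is divided equally among the open locations that are not full.

A location with a larger index opens no later and has no more capacity. So the full locations always form a final segment. Before item $j$ is finished, less than $j\le c(\{K_j,\dots,n\})$ has been poured. The receiving locations therefore form an interval $\{\lceil K_j/2\rceil,\dots,M\}$ with $M\ge K_j$, which has at least $M/2$ elements. Hence
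$$q_{j\ell}\le\frac2\ell\,\mathbb 1_{\{K_j\le2\ell\}}\le g^\ell_{K_j},\qquad\text{where}\quad g^\ell_K:=\frac2\ell\min\Big\{1,\frac{4\ell^2}{K^2}\Big\}.$$
Each row $g^\ell$ is nonincreasing and has sum at most $8$, and $K^2g^\ell_K$ is nondecreasing in $K$. Let $\sigma_A$ implement $q$, using (F3). Given $\varphi$, obtain $\sigma^\varphi$ from Algorithm 2 with this matrix, $\alpha=8$ and $r=1$.

We claim that, for every $\lambda>1$, monotone table and feasible $\psi$,
$$u(\varphi,\sigma_A)\le8\max\Big\{1+\frac{\ln n}{\ln\lambda},\ \lambda^2\Big\}\,u(\sigma^\varphi,\psi).\tag{10}$$
A monotone table is a nonnegative combination of the indicators of its upper level sets. We may therefore assume $a_{ij}=\mathbb 1_{\{i\le k_j\}}$ with $k_1\ge\dots\ge k_m\ge0$. Put $S_0=\emptyset$ and $h_j(K)=g^{S_{k_j}}_K$. Then
$$u(\varphi,\sigma_A)\le\sum_j\min\{1,h_j(K_j)\},\qquad 8\,u(\sigma^\varphi,\psi)\ge B:=\sum_j\min\{1,h_j(\psi(j))\}.$$

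Let $D$ be the number of items with $h_j(\psi(j))\ge1$, and list the other items as $j_1<\dots<j_{m-D}$. Fix a unit $k$, and let $\ell=\varphi^{-1}(k)$. The listed items with $k_j\ge k$ form an initial segment $j_1,\dots,j_s$. By (F2), $\sum_{t\le s}g^\ell_{\psi(j_t)}\ge\sum_{t\le s}g^\ell_{K_t}$. Summing over $k$ gives
$$B-D\ge\sum_th_{j_t}(K_t).$$

Since $j_t\ge t$, each term $\ln(K_t/K_{j_t})$ is nonnegative. The list omits only $D$ items, so
$$\sum_t\ln\frac{K_t}{K_{j_t}}\le\sum_{j=1}^m\ln K_j-\sum_t\ln K_{j_t}\le D\ln n.$$
Thus at most $D\ln n/\ln\lambda$ indices $t$ have $K_t>\lambda K_{j_t}$. For every other index, $h_{j_t}(K_{j_t})\le\lambda^2h_{j_t}(K_t)$, because $K^2h_j(K)$ is nondecreasing. Therefore
$$\sum_j\min\{1,h_j(K_j)\}\le D+\frac{D\ln n}{\ln\lambda}+\lambda^2(B-D),$$
which proves (10). For large $n$, take $\lambda=(\ln n)^{1/3}$ and sum over types as in the proof of Theorem 1.

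*Lower bound in (i).* Let $n$ be large, let $R$ be the largest integer with $2(4R)^R\le n$, and put $M=4R$. Then $R=\Theta(\log n/\log\log n)$. For $t\in[R]$, block $t$ consists of $M^t$ locations of capacity $M^{R-t}$. All remaining locations have capacity zero.

The single adversary type has $M^R$ items of each grade $t\in[R]$, each of value $M^{-R}$. They fill the system. A sensor of class $t$ detects exactly the items of grade at least $t$. The tables are monotone when sensors are listed by increasing class and items by decreasing grade.

Inspector type 1 has $M^t$ sensors of class $t$ for every $t$, and has prior weight one. For $2\le t\le R$, type $t$ has one sensor of class $t$ and prior weight $2M^{t-1}$. Normalizing the weights does not affect the ratio.

Fix an adversary strategy in the secret game. Let $w_t$ be the expected value of the items of grade at least $t$ in blocks before $t$. Each block and each grade has total value one. So $w_t$ is also the expected value of the items of grade below $t$ in blocks $t,\dots,R$.

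Type 1 covers each block $t$ with class-$t$ sensors and obtains at least $R-\sum_{t\ge2}w_t$. Type $t\ge2$ inspects a uniform location in the blocks before $t$ and obtains at least $w_t/(2M^{t-1})$. The weighted total is at least $R$.

In the public game against type $t\ge2$, the adversary puts each grade in the block with the same number and loses at most $M^{-t}$. Against type 1, it puts grade $R$ in block 1 and each grade $t<R$ in block $t+1$. At most $2M^t$ sensors detect grade $t$, so the loss is at most $1+2R/M$. The weighted total is at most $1+4R/M=2$. Hence $V_{\rm sec}/V_{\rm pub}\ge R/2$.

*Part (ii).* Every pair of plans has payoff at most $\sum_j\max_ia_{ij}$. A uniformly random permutation obtains $\frac1n\sum_{i,j}a_{ij}$ against every plan. This gives $V_{\rm sec}\le nV_{\rm pub}$.

For the lower bound, take $N$ kinds of contraband, $n$ items of value one of each kind, and capacities $(Nn,1,\dots,1)$. The inspector has one sensor, which detects exactly one uniformly random kind. At least $Nn-n+1$ items lie at location 1, so $V_{\rm sec}\ge n-(n-1)/N$. If the kind is disclosed, the adversary puts one item of that kind at each location, so $V_{\rm pub}=1$. Let $N\to\infty$. □

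**Proof of Theorem 4.** The elementary games on $(Y_\tau)$ are instances with one perfect sensor and one item. Lemma 1 gives $\rho\ge\beta$.

For the upper bound, take $y$ and $(p^\ell)$ from Lemma 1(c) with $\gamma=\beta$. Let the adversary send item $j$ along a random route whose expected incidence vector is $y^{\tau_j}$. Fix an inspector type and a best response, which places each sensor $i$ at some checkpoint $\ell_i$. By the union bound, item $j$ is detected with probability at most $\min\{1,t_j\}$, where
$$t_j=\sum_id_{ij}\,y^{\tau_j}_{\ell_i}.$$

In the public game, use the same portfolio and place each sensor $i$ independently according to $p^{\ell_i}$. Every route $R$ for $\tau_j$ satisfies $p^{\ell_i}(R)\ge y^{\tau_j}_{\ell_i}/\beta$. On that route, item $j$ is detected with probability
$$1-\prod_i\big(1-d_{ij}\,p^{\ell_i}(R)\big)\ge1-e^{-t_j/\beta}\ge(1-e^{-1/\beta})\min\{1,t_j\}.$$
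The last step holds because $1-e^{-t/\beta}$ is increasing, concave and zero at $t=0$. Multiplying by $v_j$ and summing over items and types gives $V_{\rm pub}\ge(1-e^{-1/\beta})V_{\rm sec}$. Finally, $e^{1/\beta}>1+1/\beta$ implies $1/(1-e^{-1/\beta})<\beta+1$. □
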